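# Girth Limits of Approximate Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fraction $\delta$ of $n$ workers straggle at random, a gradient code can reach error $\epsilon$ with computation load $O(\log(1/\epsilon))$, and error zero with load $O(\log n)$. The known codes that do so store the same groups of data partitions on many workers. We ask how much of this overlap is necessary, and measure it by the girth of the worker–partition graph. We prove that girth above $4\lceil1/\delta\rceil+4$ rules out exact recovery at every load and for all real coefficients. Codes built from generalized polygons reach girth 12 with logarithmic load, and our bounds determine the largest possible girth on three intervals of $\delta$. Once the girth exceeds a constant depending only on $\delta$, the load needed for a small error $\epsilon$ is $\delta^2/((1-\delta)\epsilon)$, up to a factor of about two. As a consequence, exact recovery on a uniformly random data placement needs load $n^{\Theta(1)}$.

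## I. Introduction

Large models are trained by dividing each gradient evaluation among many workers, and the slowest workers, called stragglers, delay every iteration. *Gradient coding* [2] removes this delay through redundancy. The data is cut into $n$ partitions, and each of $n$ workers returns one linear combination of the gradients of the partitions it stores. The master combines the first $n-s$ answers. The cost is the *computation load* $d$, the largest number of partitions on a worker.

Tolerating every set of $s$ stragglers requires $d\ge s+1$ [2]. Wang, Liu and Shroff [1] showed that random stragglers are much cheaper. For $s=\delta n$, load $O(\log n)$ gives exact recovery with high probability, and load $O(\log(1/\epsilon))$ gives error $\epsilon$. Their lower bounds count the partitions that lose all their copies.

These lower bounds depend only on how often the data is replicated. The two codes that match them, the fractional repetition code and the batch raptor code, have much more structure. Both first merge partitions into batches, so their worker–partition graphs are full of 4-cycles. In the worst-case problem such structure is irrelevant, since any placement with $s+1$ copies of each partition can be given suitable coefficients [3]. This leads to the following questions.

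*Can suitable coefficients deliver the logarithmic load on any well-replicated placement? If not, how short must the cycles of the placement be?*

### A. Main Contribution

We show that batching can be avoided, but short cycles cannot. If the girth exceeds $4\lceil1/\delta\rceil+4$, no real coefficients give exact recovery with high probability, whatever the load. In the other direction, a *polygon code* has logarithmic load with girth 8 for $\delta<1/2$, and with girth 12 for $\delta<1/3$. For example, with 32% stragglers, girth 12 is possible at load $O(\log n)$ and girth 14 is impossible at any load.

We then find the tradeoff among load, error and straggler fraction for large girth. For girth at least $C\delta^{-1}\log(2/\delta)$, with $C$ an absolute constant, and for small $\epsilon$, it reads
$$d=\Omega\left(\frac{\delta^2}{(1-\delta)\,\epsilon}\right).$$
For a sufficiently large constant girth, regular codes with 0/1 coefficients come within a factor of about two of our bound. The required girth does not grow with $d$ or $n$, so the bounds also apply to random placements of polynomial load. Table I summarizes the results.

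**Table I. Computation load for a fixed straggler fraction $\delta$**

| Placement | Exact recovery | Error $\epsilon$ |
|---|---|---|
| Freely designed [1] | $\Theta(\log n)$ | $\Theta(\log(1/\epsilon))$ |
| Girth 8 with $\delta<1/2$, or girth 12 with $\delta<1/3$ | $O(\log n)$ | $O(\log(1/\epsilon))$ |
| Girth at least $g_0(\delta)$ | impossible | $\Theta(1/\epsilon)$ for fixed $\epsilon$ |
| Uniformly random | $n^{\Theta(1)}$ | $\Omega(\min\{1/\epsilon,\,n^{c(\delta)}\})$ |

### B. Related Literature

Approximate codes on expanders and sparse random graphs were introduced in [4], [5], with error guarantees of order $1/d$. The closest converse to ours is due to Glasgow and Wootters [6]. They proved that unbiased decoding with *fixed* weights has mean error at least $\delta/((1-\delta)d)$. For optimal decoding their lower bound, like that of [1], is of order $\delta^d$, and they nearly attain it with a batched code. We know of no earlier converse for optimal decoding and arbitrary coefficients that goes beyond counting lost partitions. Block designs [7] and real coefficients on sparse supports [8] have been studied for adversarial stragglers.

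A second line of work bounds the rank of a real matrix from its support. The design-matrix bounds of [9], [10] combine matrix scaling with a second-moment estimate, and Lemma 2 carries that idea to longer cycles. Our scaling is a variant of the monomer–dimer recursion [11], which was applied to ranks of sparse graphs in [12]. The exchange between deleted and surviving rows in Lemma 5 follows the sampling argument of [13]. Lemma 3 is an auxiliary fact about random subframes, in the spirit of [14], [15].

## II. Preliminaries

### A. Problem Formulation

We use the model of [1]. A *code* is a sequence of matrices $A=(a_{ij})\in\mathbb R^{n\times n}$ with $n\to\infty$. Worker $i$ returns $\sum_j a_{ij}g_j$, where $g_j$ is the gradient on partition $j$. The load $d$ is the largest number of nonzero entries in a row.

Throughout, $\delta\in(0,1)$ is fixed, $t=1-\delta$, and $s=(\delta+o(1))n$. For a set $S$ of surviving workers, $A_S$ is the corresponding row submatrix, and
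$$\operatorname{err}(A_S)=\min_u\|A_S^Tu-\mathbf 1\|^2 .$$

**Definition 1** ([1]). A code belongs to $\mathcal G_\epsilon$ if $\mathbb P[\operatorname{err}(A_S)>\epsilon n]=o(1)$ for a uniformly random set $S$ of size $n-s$.

**Definition 2** (Girth). The graph of a matrix joins row $i$ to column $j$ when $a_{ij}\ne0$. The girth of the matrix is the length of a shortest cycle in this bipartite graph.

The error can only grow when $S$ shrinks. To prove achievability we may therefore let workers straggle independently with a fixed probability $\delta'>\delta$. To prove a converse we may use $\delta'<\delta$.

### B. Main Results

Let $g^*(\delta)$ be the supremum of all $g$ such that $\mathcal G_0$ contains a code of girth at least $g$.

**Theorem 1.** *For every $\delta$ we have $g^*(\delta)\le4\lceil1/\delta\rceil+4$. Moreover,*
$$g^*(\delta)=\begin{cases}12,&0.315\le\delta<1/3,\\ 8,&0.441\le\delta<1/2,\\ 4,&0.697\le\delta<1,\end{cases}$$
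*and on these intervals the largest girth is attained with load $O(\log n)$.*

**Theorem 2.** *For every $\delta$ and $\eta>0$ there are $g_0$ and $\epsilon_0>0$ such that the following holds for all fixed $g\ge g_0$ and $0<\epsilon\le\epsilon_0$. The minimum load $d^*$ of a code in $\mathcal G_\epsilon$ with girth at least $g$ satisfies*
$$\frac{\delta^2}{2(1-\delta)\epsilon}\le d^*\le\frac{(1+\eta)\delta^2}{(1-\delta)\epsilon}.$$

**Notation.** Row $i$ of $A$ is $a_i$, and $A_{I,J}$ is the submatrix with rows $I$ and columns $J$. The Frobenius norm is $\|\cdot\|_F$. For $\tau>0$ we write $\tilde a_i=(a_i,\tau e_i)$, which gives each row one private coordinate and makes the rows independent. For a vector $y$ in this larger space, $y_j$ always denotes a coordinate belonging to a column of $A$.

## III. $0$-Approximate Gradient Code

### A. Maximum Girth

The converse has three steps: (i) we build an approximate right inverse of $A$ from the tree around each row; (ii) we deduce that the rows have few linear dependencies, and far fewer when the matrix is wide; (iii) we show that stragglers exhaust these dependencies in bounded time.

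The first step is stated with column weights, which are needed in Section IV.

**Lemma 1.** *Let $A$ be any real matrix of girth greater than $4h$, and let $R$ be a set of its rows. Let $K\ge1$, $\tau>0$, and $w_j\ge1$ for each column $j$. There are numbers $c_j$, numbers $\sigma_i>0$ and vectors $y^{i,\ell}$, for $i\in R$ and $1\le\ell\le h$, with the following properties.*

1. *$c_j\ge w_j+K\sum_{i\in R}a_{ij}^2/\sigma_i$ for all $j$, and $\sum_j(1-w_j/c_j)\le K|R|$.*
2. *Each $y=y^{i,\ell}$ satisfies $\|y\|^2+\sum_j(w_j-1)y_j^2\le1$. A row outside $R$ has at most one nonzero entry on the support of $y$.*
3. *The $R\times R$ matrix with $(i',i)$ entry $\langle\tilde a_{i'},y^{i,\ell}\rangle/\sqrt{\sigma_{i'}}$ equals $I+E_\ell$, where $\|E_\ell\|_F^2\le K^{-\ell}|R|$. The matrix $E_\ell$ is supported on pairs at distance exactly $2\ell$ in the graph of $A_R$.*

**Lemma 2.** *Let $B$ be a real matrix with $r$ rows and girth greater than $4k$. Suppose that every set $X$ of rows is adjacent to at least $K_0|X|$ columns, where $K_0>1$. Then*
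$$\dim\ker B^T\le\frac{r}{1+K_0+\dots+K_0^k}.$$

Following this bound as the workers leave produces the constants
$$T_k=\frac1{k+1}+\int_0^1\frac{y^{k-1}\,dy}{1+y+\dots+y^k},\qquad \delta_k=1-e^{-T_k}.$$

**Theorem 3.** *If $k\ge1$ and $\delta>\delta_k$, then no code of girth greater than $4k$ belongs to $\mathcal G_0$.*

Direct integration gives
$$T_1=\tfrac12+\ln2,\qquad T_2=\tfrac13+\tfrac12\ln3-\tfrac{\pi}{6\sqrt3},\qquad T_3=\tfrac14+\tfrac34\ln2-\tfrac\pi8 .$$
Hence $\delta_1<0.697$, $\delta_2<0.441$ and $\delta_3<0.315$. In general, $1+\dots+y^k\ge(k+1)y^{k/2}$ gives $\delta_k<T_k\le\frac{k+2}{k(k+1)}<\frac1{k-1}$ for $k\ge2$.

### B. Polygon Code

For every prime power $q$ and $D\in\{2,3\}$ there is a $(q+1)$-regular bipartite graph of diameter $2D$ and girth $4D$, with $m=1+q+\dots+q^{2D-1}$ vertices on each side [16]. It is the incidence graph of a generalized quadrangle or hexagon. Let $M$ be its $m\times m$ biadjacency matrix.

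**Definition 3** (Polygon code). For $n\ge m^2$, form a block-diagonal matrix from $N=\lceil n/m\rceil$ copies of $M$. Delete $Nm-n$ columns, and delete the same number of rows from distinct blocks.

The load is at most $q+1$, and two workers share at most one partition. Exact recovery is possible because about a $1/D$ fraction of the rows of $M$ is redundant. The next lemma shows that all of this redundancy is usable against random stragglers.

**Lemma 3.** *Let $0<\delta<\rho<1$. There are $c,C>0$ with the following property. Suppose that the orthogonal projection onto $W\subseteq\mathbb R^m$ has diagonal entries at most $1-\rho$ and off-diagonal entries at most $\mu$ in absolute value. Let $U$ contain each coordinate independently with probability $\delta$. Then $W$ contains a nonzero vector supported on $U$ with probability at most $Cme^{-c/\mu}$.*

**Theorem 4.** *Let $D\in\{2,3\}$ and $\delta<1/D$. There is a polygon code of girth at least $4D$ in $\mathcal G_0$ with load $O(\log n)$. For $0<\epsilon\le1/2$ there is one in $\mathcal G_\epsilon$ with load $O(\log(1/\epsilon))$.*

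Theorem 1 follows from Theorems 3 and 4, together with the fractional repetition code [1] for girth 4.

## IV. $\epsilon$-Approximate Gradient Code

### A. Three-fold Tradeoff for Large Girth

A rank bound does not control the error, because independent rows can be arbitrarily close to dependent. A bound that holds for most rows is not enough either, because the decoder may use only the exceptional ones. We therefore introduce a quantity that accounts for every row.

Let $H_i(S)$ be the squared distance from $a_i$ to the span of the rows in $S\setminus\{i\}$. Define
$$L_j(S)=\sum_{i\in S:\,a_{ij}\ne0}\frac{a_{ij}^2}{H_i(S)}\in[0,\infty],\qquad \Lambda(S)=\sum_j\frac{L_j(S)}{1+L_j(S)},$$
where an infinite $L_j$ contributes 1. Both quantities are nondecreasing in $S$. The number $\Lambda(S)$ is a soft count of the partitions that are stored on nearly redundant workers.

The first lemma limits how many rows can be nearly redundant.

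**Lemma 4.** *Let $BY=I+E$, $0<\theta\le1/2$ and $K>0$. Suppose that each row of $B$ in a set $X$ is within squared distance $1/K$ of the span of the rows outside $X$. Let $Y_X$ consist of the columns of $Y$ indexed by $X$. Then*
$$|X|\le\frac{\|E\|_F^2}{\theta^2}+\sqrt{\frac{|X|}{K}}\,\bigl(\|Y_X\|_F+2\theta\|Y\|_F\bigr).$$

We apply Lemmas 1 and 4 repeatedly to the exceptional rows, and delete a few more random rows each time, until no exception remains. Put $h(\eta)=\lceil30\eta^{-1}\ln(10/\eta)\rceil$.

**Lemma 5.** *Let $0<\eta\le1/4$, and let $A$ be any real matrix with $r$ rows and girth greater than $4h(\eta)$. If $S$ is obtained by deleting each row independently with probability $\eta$, then $\mathbb E\Lambda(S)\le(1+2\eta)r$.*

When the survivors are noticeably fewer than the partitions, many $L_j$ must therefore be bounded. Each further straggler then adds $\Omega(1/d)$ to the error on average. Summing these increments gives
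$$\psi(\delta)=\frac{\delta}{1-\delta}+\ln(1-\delta)=\sum_{\ell\ge2}\Bigl(1-\frac1\ell\Bigr)\delta^\ell>\frac{\delta^2}{2(1-\delta)} .$$

**Theorem 5.** *Let $0<\eta\le1/4$. Every code in $\mathcal G_\epsilon$ with load at most $d$ and girth greater than $4h(\eta)$ satisfies*
$$\Bigl(d+\frac{2\delta}{t}\Bigr)\epsilon\ \ge\ \psi(\delta)-\frac{6\eta\delta}{t}-o(1).\tag{1}$$
*Both $d$ and $\epsilon$ may depend on $n$.*

For $\eta=\delta/24$, the right side is at least $\delta^2/(4t)$ for large $n$.

### B. Regular Code Design

No tuning of coefficients is needed to come close to (1).

**Theorem 6.** *For every $\delta$ and $\eta>0$ there are $g_0,d_0$ with the following property. Every 0/1 code with $d\ge d_0$ ones in each row and column, and girth at least $g_0$, belongs to $\mathcal G_\epsilon$ for $\epsilon=(1+\eta)\delta^2/(td)$.*

Such matrices exist for any fixed degree and girth when $n$ is large [17]. Since $\psi(\delta)>\delta^2/(2t)$ strictly, Theorems 5 and 6 give Theorem 2.

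## V. Random Placement

Suppose that each worker independently stores a uniformly random set of $d$ partitions. The coefficients may be chosen after the placement is seen, and any of them may be zero.

**Theorem 7.** *Each of the following holds for all placements outside a set of probability $o(1)$.*

1. *If $\delta>\delta_k$ and $d=o(n^{1/(4k)})$, no code on the placement belongs to $\mathcal G_0$.*
2. *If $0<\eta\le1/4$ and $d=o(n^{1/(4h(\eta))})$, every code in $\mathcal G_\epsilon$ on the placement satisfies (1).*
3. *If $b>1/t$ is a fixed integer and $d\ge4n^{1-1/b}(\ln n)^{1/b}$, some code on the placement belongs to $\mathcal G_0$.*

At load $C\log n$ with $C$ large, every partition has a surviving copy with high probability. Even so, no coefficients achieve error $o(1/\log n)$. The gap between random and batched codes observed in [1] is thus caused by the placement itself.

## VI. Conclusion

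Against random stragglers, replication alone does not determine what a placement can achieve. Logarithmic load is compatible with girth 12, but a sufficiently large constant girth forces load of order $1/\epsilon$ and excludes exact recovery. We have not closed the factor of two in Theorem 2, nor found the exact exponent for random placements. We also do not know whether $g^*(\delta)$ exceeds 12 for any $\delta$.

## Appendix

### A. Proof of Lemma 1

All sums run over edges of the graph of $A_R$. Consider the equations
$$\sigma_{i\to j}=\tau^2+\sum_{j'\ne j}\frac{a_{ij'}^2}{c_{j'\to i}},\qquad c_{j\to i}=w_j+K\sum_{i'\ne i}\frac{a_{i'j}^2}{\sigma_{i'\to j}} .$$
Substituting the second into the first gives a continuous map of the box $\prod_{(i,j)}[\tau^2,\tau^2+\|a_i\|^2]$ to itself. A solution exists by Brouwer's theorem. Define $\sigma_i$ and $c_j$ by the same sums with no term omitted.

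*Property 1.* The first inequality follows from $\sigma_{i\to j}\le\sigma_i$. Put $p_{ij}=Ka_{ij}^2/(\sigma_{i\to j}c_j)$ and $x_{ij}=a_{ij}^2/c_{j\to i}$. Since $K\ge1$,
$$p_{ij}=\frac{Kx_{ij}}{\sigma_{i\to j}+Kx_{ij}}\le\frac{Kx_{ij}}{\sigma_i},\qquad\sum_jp_{ij}\le K,\qquad\sum_ip_{ij}=1-\frac{w_j}{c_j}.\tag{2}$$
Summing over all edges gives the second inequality.

*The vectors.* Fix $i$ and $\ell$. The ball of radius $2\ell$ around $i$ is a tree, which we root at $i$. We define $y=y^{i,\ell}$ from the root outwards. Each row $v$ in the tree has a demand $b_v$ and a number $s_v$. At the root, $b_i=\sqrt{\sigma_i}$ and $s_i=\sigma_i$. At a row $v$ with parent $j$, we put $b_v=-a_{vj}y_j$ and $s_v=\sigma_{v\to j}$.

If $v$ has depth less than $2\ell$, set its private coordinate to $b_v\tau/s_v$, and set
$$y_{j'}=\frac{b_va_{vj'}}{s_vc_{j'\to v}}\quad\text{for each child }j'\text{ of }v.$$
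All other coordinates are zero. The coordinates set at $v$ contribute exactly $b_v$ to $\langle\tilde a_v,y\rangle$. Thus $\langle\tilde a_v,y\rangle$ equals $\sqrt{\sigma_i}$ at the root, equals $-b_v$ at depth $2\ell$, and vanishes for all other $v\in R$.

*Properties 2 and 3.* For $v$ of depth less than $2\ell$, the defining equations give
$$\frac{b_v^2}{s_v}=\Bigl(\frac{b_v\tau}{s_v}\Bigr)^2+\sum_{j'}c_{j'\to v}y_{j'}^2=\Bigl(\frac{b_v\tau}{s_v}\Bigr)^2+\sum_{j'}w_{j'}y_{j'}^2+K\sum_{v'}\frac{b_{v'}^2}{s_{v'}},$$
where $j'$ runs over the children of $v$ and $v'$ over its grandchildren. Iterate from the root, and use $K\ge1$ and $s_v\le\sigma_v$. This yields
$$1\ge\|y\|^2+\sum_j(w_j-1)y_j^2+K^\ell\sum_{v\text{ at depth }2\ell}\frac{b_v^2}{\sigma_v},$$
which proves both norm bounds. Finally, a row outside $R$ adjacent to two columns in the support of $y$ would close a cycle of length at most $4\ell$. ∎

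### B. Proof of Lemma 2

Apply Lemma 1 to all rows of $B$, with $h=k$, $w_j=1$ and a fixed $K\in(1,K_0)$. Let $\tau\to0$ along a sequence on which the bounded quantities $\sigma_i$, $y^{i,\ell}$ and $E_\ell$ converge.

Let $X$ be the set of rows with $\sigma_i\to0$, and let $j$ be adjacent to a row $i\in X$. Then $c_j\to\infty$, and $c_{j\to i'}\to\infty$ for every neighbor $i'\ne i$ of $j$. By (2), $p_{i'j}\to0$ for $i'\notin X$, and so $\sum_{i'\in X}p_{i'j}\to1$. Summing over these columns gives $K_0|X|\le K|X|$. Hence $X$ is empty.

Let $\bar B$ be $B$ with row $i$ divided by the limit of $\sqrt{\sigma_i}$. In the limit, $I+E_\ell=\bar BY_\ell$ for some matrix $Y_\ell$. Every $x\in\ker\bar B^T$ therefore satisfies $x^TE_\ell=-x^T$. It follows that $x^T\Phi=x^T$, where
$$\Phi=\frac1Z\Bigl(I-\sum_{\ell=1}^kK^\ell E_\ell\Bigr),\qquad Z=\sum_{\ell=0}^kK^\ell .$$
The summands have disjoint supports, so $\dim\ker B^T\le\|\Phi\|_F^2\le r/Z$. Let $K\to K_0$. ∎

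### C. Proof of Theorem 3

Let the workers leave at independent exponential times of mean 1, and let $S$ be the set still present. Put $f(y)=y/(1+y^{-1}+\dots+y^{-k})$, an increasing function on $(0,\infty)$.

A *state* is a pair $(I,J)$, with $I\subseteq S$ and $J\neq\emptyset$, such that every $u$ supported on $S$ with $A^Tu=\mathbf 1$ satisfies $A_{I,J}^Tu_I=\mathbf 1$. It remains a state when a departing worker is removed from $S$ and $I$. Put $\nu=\dim\ker A_{I,J}^T/|J|$.

Call a state *critical* if $A_{I,J}^Tv=\mathbf 1$ has no solution, or if some coordinate $v_i$ is nonzero in every solution. In the first case exact recovery has already failed. In the second it fails once worker $i$ leaves. A noncritical state admits two operations.

*(a) Remove from $I$ every row of $A_{I,J}$ that is not in the span of the other rows.* The coordinate of such a row is the same in all solutions, and hence is zero. The result is a noncritical state with the same $\nu$, in which every row is in the span of the others.

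*(b) If $|I|<|J|$, pass to a state with $\nu\le f(|I|/|J|)$.* Choose a nonempty $J'\subseteq J$ minimizing $y=|I'|/|J'|$, where $I'$ is the set of neighbors of $J'$ in $I$. Then $(I',J')$ is a state and $0<y\le|I|/|J|<1$. For $X\subseteq I'$, let $J''$ be the set of columns of $J'$ not adjacent to $X$. Minimality gives $y|J''|\le y|J'|-|X|$, so $X$ has at least $|X|/y$ neighbors in $J'$. Lemma 2 now gives $\nu(I',J')\le f(y)$.

Call a noncritical state *reduced* if every row is in the span of the others and $\nu\le f(|I|/|J|)$. Any state with $\nu<f(1)$ can be made critical or reduced without increasing $\nu$. Indeed, if the state is not reduced after (a), then $f(|I|/|J|)<\nu<f(1)$. So (b) applies and strictly decreases $\nu$, which can happen only finitely often.

After the first departure, $(S,[n])$ is either critical or is turned by (b) into a state with $\nu<f(1)$. From then on, we alternately reduce the state and wait for a worker of $I$ to leave, until the state is critical. Each wait has conditional mean $1/|I|$ and lowers $\nu$ by exactly $1/|J|$. The potential $\Psi(\nu)=\int_0^\nu dx/f^{-1}(x)$ then drops by at least
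$$\frac1{|J|f^{-1}(\nu)}\ge\frac1{|I|}.$$
The expected time to reach a critical state is therefore at most $1/n+\Psi(f(1))$. Integration by parts gives
$$\Psi(f(1))=\int_0^1\frac{f'(y)}y\,dy=f(1)+\int_0^1\frac{f(y)}{y^2}\,dy=T_k .$$

Choose $\gamma>0$ with $\delta'=1-e^{-T_k-2\gamma}<\delta$. By Markov's inequality and memorylessness, exact recovery has failed by time $T_k+2\gamma$ with probability at least
$$\frac{\gamma-1/n}{T_k+\gamma}\,(1-e^{-\gamma}).$$
This is bounded away from zero. At that time each worker has left independently with probability $\delta'<\delta$, so the code is not in $\mathcal G_0$. ∎

### D. Proof of Lemma 3

Fix $\delta<p<p'<\rho$ and put $L=\lfloor(\rho-p')/\mu\rfloor$. Principal submatrices of the projection of order at most $L$ have norm at most $1-p'$. Hence
$$\|x_B\|^2\le(1-p')\|x\|^2\qquad(x\in W,\ |B|\le L).\tag{3}$$

Now let $U$ have density $p$, and let $x(U)\in W$ be any vector-valued function with $x(U)$ supported on $U$. Expand it in the orthonormal basis $\prod_{i\in B}\chi_i$, where $\chi_i=(\mathbf 1[i\in U]-p)/\sqrt{p(1-p)}$. The coefficients $\hat x(B)$ lie in $W$. Since $x_i(U)=0$ for $i\notin U$,
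$$\hat x_i(B\cup\{i\})=\sqrt{(1-p)/p}\;\hat x_i(B)\qquad(i\notin B).$$
Let $I_\ell$ and $O_\ell$ be the sums of $\hat x_i(B)^2$ over $|B|=\ell$, with $i\in B$ and $i\notin B$ respectively. The last identity gives $I_\ell=\frac{1-p}{p}O_{\ell-1}$. By (3), for $1\le\ell\le L$,
$$O_\ell\ge\frac{p'}{1-p'}I_\ell=\alpha O_{\ell-1},\qquad\alpha=\frac{p'(1-p)}{p(1-p')}>1 .$$
Consequently $I_\ell+O_\ell\le O_\ell/p'\le\alpha^{\ell-L}\,\mathbb E\|x\|^2/p'$ for $\ell\le L$.

Fix $\theta<1$ with $\theta\alpha>1$ and $\theta p\ge\delta$. Obtain $U'$ from $U$ by resampling each coordinate independently with probability $1-\theta$. Then
$$\mathbb E\langle x(U),x(U')\rangle=\sum_\ell\theta^\ell(I_\ell+O_\ell)\le C\theta^L\,\mathbb E\|x\|^2 .$$
Let $P_U$ be the projection onto the space of vectors in $W$ supported on $U$. Apply the bound to $x(U)=P_Ue_i$ and sum over $i$ to get $\mathbb E\operatorname{tr}(P_UP_{U'})\le Cm\theta^L$. This trace is at least the rank of $P_{U\cap U'}$. The set $U\cap U'$ contains coordinates independently with probability at least $\theta p\ge\delta$, so Markov's inequality finishes the proof. ∎

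### E. Proof of Theorem 4

We first compute the projection onto $\ker M^T$. Index a symmetric matrix $V$ by the rows of $M$, with $V_{ii'}=(-q)^{-e}$ when $i$ and $i'$ are at distance $2e$. A column at distance $2e+1$ from $i$ has one neighbor at distance $2e$ and $q$ neighbors at distance $2e+2$. Thus $M^TV=0$.

Let $M^Tx=0$, and let $\Sigma_e$ be the sum of $x$ over the rows at distance $2e$ from $i$. Adding the equations of all columns at a given distance from $i$ gives
$$\Sigma_1=-(q+1)x_i,\qquad\Sigma_{e+1}=-q\Sigma_e\ \ (1\le e\le D-2),\qquad(q+1)\Sigma_D=-q\Sigma_{D-1}.$$
Hence $(Vx)_i=\sum_e(-q)^{-e}\Sigma_e=D(1+1/q)x_i$. So $\frac{q}{D(q+1)}V$ is the projection onto $\ker M^T$. The projection onto the column space $W$ of $M$ therefore has diagonal entries $1-\frac q{D(q+1)}$ and off-diagonal entries at most $1/q$ in absolute value.

Fix $\delta<\delta'<\rho<1/D$, and let workers straggle independently with probability $\delta'$. Suppose that no nonzero vector of $W$ is supported on the stragglers of a block. Then $M_Sz=0$ implies $Mz=0$. The survivors thus span the row space of $M$, which contains $\mathbf 1$.

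By Lemma 3, for large $q$ a block fails with probability at most $Cme^{-cq}$. A deleted row acts as a permanent straggler and multiplies this bound by at most $1/\delta'$. Deleted columns do no harm.

For $1/(2n)\le\epsilon\le1/2$, choose a power of two $q=O(\log(1/\epsilon))$ that makes the failure probability at most $\epsilon^3$. Blocks fail independently. By Chebyshev's inequality, more than $\epsilon N/2$ of them fail with probability at most $16\epsilon/N=o(1)$. Otherwise the error is at most $\epsilon Nm/2\le\epsilon n$. For $\epsilon=1/(2n)$ this event means that no block fails, which gives exact recovery and covers all smaller $\epsilon$. ∎

### F. Proof of Lemma 4

Use the singular value decomposition to write $E=E'+E''$, where $E'$ has operator norm at most $\theta$ and $E''$ has rank $N\le\|E\|_F^2/\theta^2$. Put $Y'=Y(I+E')^{-1}$. Then $\|Y'-Y\|_F\le2\theta\|Y\|_F$, and $BY'-I$ has rank at most $N$.

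Subtract from each row of $B$ in $X$ its projection onto the span of the rows outside $X$. The resulting rows form a matrix $F=QB$, where the $X\times X$ block of $Q$ is the identity and $\|F\|_F^2\le|X|/K$. The matrix $FY'_X$ differs from the identity by rank at most $N$. It therefore has at least $|X|-N$ singular values that are at least 1. The sum of its singular values is at most $\|F\|_F\|Y'_X\|_F$, which gives the claim. ∎

### G. Proof of Lemma 5

Write $h=h(\eta)$. We compute all distances $H_i$ for the independent rows $\tilde a_i$, while $\Lambda$ still sums over the columns of $A$ only. These distances decrease to the true ones as $\tau\to0$. By monotone convergence, it suffices to prove the bound for each $\tau>0$.

**The process.** We maintain a set $S$ of surviving rows, a set $R\subseteq S$ of exceptional rows, and weights satisfying
$$w_j\ge1+\sum_{i\in S\setminus R}\frac{a_{ij}^2}{H_i(S)}.\tag{4}$$
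Initially $S=R$ contains all rows and $w_j=1$. A round with parameters $K\geq1$ and $\Delta\in(0,1)$ has three steps.

1. Apply Lemma 1 to $R$ and $w$, obtaining $\sigma_i$, $c_j$ and $y^i=y^{i,h}$.
2. Delete each row of $S$ independently with probability $\Delta$, leaving $S'$.
3. Put $R'=\{i\in R\cap S':H_i(S')<\sigma_i/K\}$ and $w'_j=c_j$.

Deletion only increases distances, so property 1 of Lemma 1 preserves (4). The same property shows that the round increases $\sum_j(1-1/w_j)$ by at most $K|R|$.

**One round.** Let $X=\{i\in R\setminus S':H_i(S')<\sigma_i/K\}$. Expectations here are conditional on earlier rounds. Since $H_i(S')$ does not depend on whether $i$ itself was deleted,
$$\mathbb E|R'|=\frac{1-\Delta}{\Delta}\,\mathbb E|X|.\tag{5}$$

Let $(v_{i'})_{i'\in S}$ be the dual basis of the rows in $S$ within their span, so that $\|v_{i'}\|^2=1/H_{i'}(S)$. For $i\in R$ define
$$\hat y^i=y^i-\sum_{i'\in S\setminus R}\langle\tilde a_{i'},y^i\rangle\Bigl(1-\frac{\mathbf 1[i'\notin S']}\Delta\Bigr)v_{i'} .$$
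This vector is orthogonal to the rows in $S'\setminus R$, and has the same inner products as $y^i$ with the rows in $R$. The factors in parentheses are independent, with mean zero and variance at most $1/\Delta$. By (4) and both parts of property 2,
$$\mathbb E\|\hat y^i\|^2\le\|y^i\|^2+\frac1\Delta\sum_j(w_j-1)(y^i_j)^2\le\frac1\Delta.\tag{6}$$

Project the rows $\tilde a_i/\sqrt{\sigma_i}$, $i\in R$, onto the orthogonal complement of the rows in $S'\setminus R$. Call the resulting matrix $B$, and let $Y$ have columns $\hat y^i$. Then $BY=I+E_h$ with $\|E_h\|_F^2\le K^{-h}|R|$. Each row of $B$ in $X$ is within squared distance $1/K$ of the span of its rows in $R\cap S'$. So Lemma 4 applies.

**The parameters.** Round $q=0,1,2,\dots$ starts from the set $R_q$ and uses $\Delta_q=\eta2^{-q-1}$.

In round 0 take $K_0=1+\eta$ and $\theta=K_0^{-h/4}\le(\eta/10)^5$. Here $S=R$, so the columns of $Y$ have norm at most 1. Lemma 4 gives
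$$|X|\le\theta^2r+K_0^{-1/2}(|X|+2\theta r).$$
Since $1-K_0^{-1/2}\ge\eta/4$, we get $|X|\le12\theta r/\eta$. By (5), $\mathbb E|R_1|\le24\theta r/\eta^2$.

In round $q\ge1$ take $K_q=96/\Delta_q^2$, and apply Lemma 4 with $1/2$ in place of $\theta$:
$$|X|\le\frac{4|R_q|}{K_q}+2\|Y\|_F\sqrt{\frac{|X|}{K_q}}\le\frac{4|R_q|}{K_q}+\frac{|X|}2+\frac{2\|Y\|_F^2}{K_q}.$$
By (5) and (6), $\mathbb E|R_{q+1}|\le12\,\mathbb E|R_q|/(K_q\Delta_q^2)=\mathbb E|R_q|/8$.

Almost surely $R_q$ is eventually empty. For the set $S_\infty$ of rows that survive all rounds, (4) then gives
$$\mathbb E\Lambda(S_\infty)\le\sum_{q\ge0}K_q\,\mathbb E|R_q|\le(1+\eta)r+\frac{3072}{\eta^2}\,\mathbb E|R_1|\le(1+2\eta)r .$$
Rows belong to $S_\infty$ independently, each with probability $\prod_q(1-\Delta_q)\ge1-\eta$. Monotonicity of $\Lambda$ completes the proof. ∎

### H. Proof of Theorem 5

We may assume $\epsilon\le1$ and $1\le d\le n$. Remove workers in uniformly random order, and let $S_m$ be the set left when $m$ remain.

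**Step 1: a bound on $\Lambda$.** For large $n$ and all $m\ge n-s$,
$$\mathbb E\Lambda(S_m)\le(1+6\eta)m.\tag{7}$$
To see this, put $r=\lceil(1+2\eta)m\rceil$. If $r>n$, use $\Lambda\le n$. Otherwise apply Lemma 5 to the rows in $S_r$. Since $(1-\eta)(1+2\eta)>1$, at least $m$ of them survive with probability $1-o(1)$, uniformly in $m$. On that event, a random $m$-subset of the survivors is distributed as $S_m$. Hence $(1-o(1))\,\mathbb E\Lambda(S_m)\le(1+2\eta)r$, and $(1+2\eta)^2\le1+5\eta$ gives (7).

**Step 2: the cost of one straggler.** Fix $S$, let $u$ be an optimal decoding vector, and put $x=A_S^Tu$. Since $x$ is an orthogonal projection of $\mathbf 1$,
$$\sum_jx_j=\|x\|^2=n-\operatorname{err}(A_S).$$
Let $f_i$ be the component of $a_i$ orthogonal to the other rows in $S$. Then $\langle\mathbf 1,f_i\rangle=\langle x,f_i\rangle=u_i\|f_i\|^2$. Removing worker $i$ therefore raises the error by $z_i=u_i^2H_i(S)$.

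Let $Z_j$ be the sum of $z_i$ over the neighbors $i\in S$ of column $j$. For every $\beta\ge1$,
$$\min(Z_j,\beta^2)+\beta^2\frac{L_j}{1+L_j}\ge2\beta x_j-x_j^2 .$$
This is immediate if $Z_j\ge\beta^2$ or $L_j=\infty$, and also if $L_j=0$, when $x_j=0$. Otherwise Cauchy–Schwarz gives $x_j^2\le L_jZ_j$. Then $Z_j+x_j^2\ge x_j^2(1+L_j)/L_j$, and the arithmetic–geometric mean inequality applies.

Sum over $j$. Each row has at most $d$ neighbors, so
$$d\sum_{i\in S}\min(z_i,\beta^2)\ge(2\beta-1)\bigl(n-\operatorname{err}(A_S)\bigr)-\beta^2\Lambda(S).\tag{8}$$

**Step 3: summation.** Put $e_m=\operatorname{err}(A_{S_m})$, $\beta_m=n/m$, $C=\beta_{n-s}^2$ and $\phi=\mathbb P[e_{n-s}>\epsilon n]=o(1)$. All sums below run over $n-s<m\le n$. The error crosses the level $\epsilon n$ at most once, so
$$\mathbb E\sum_m\mathbf 1[e_m\le\epsilon n]\min(e_{m-1}-e_m,C)\le\epsilon n+C\phi .$$
Given $S_m$, the next straggler is uniform in $S_m$. Also $\mathbb P[e_m\le\epsilon n]\ge1-\phi$. Apply (8) with $\beta=\beta_m$, then use (7), and multiply by $d/n\le1$:
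$$d\epsilon+C\phi\ge\sum_m\frac1m\Bigl[(2\beta_m-1)(1-\epsilon-\phi)-(1+6\eta)\beta_m\Bigr].$$
Finally, $\sum_m\beta_m/m\to\delta/t$ and $\sum_m1/m\to-\ln t$. The right side is thus at least $\psi(\delta)-6\eta\delta/t-2\delta\epsilon/t-o(1)$, which is (1). ∎

### I. Proof of Theorem 6

The target error is continuous in $\delta$, so it suffices to treat independent stragglers with probability $\delta$. Let $\xi_i$ indicate that worker $i$ survives. Fix a large $h$, and assume that the girth exceeds $4h+2$. On the edges $(i,j)$ define
$$W^0_{j,i}=\frac{1-\xi_i/t}{d},\qquad W^\ell_j=\sum_{i\sim j}W^\ell_{j,i},\qquad W^{\ell+1}_{j,i}=-\frac{\xi_i}{td}\sum_{j'\sim i,\ j'\ne j}\bigl(W^\ell_{j'}-W^\ell_{j',i}\bigr).$$
For $\ell\le h$, the variable $W^\ell_j$ has one term for each worker at distance $2\ell+1$ from $j$. That term is the centered factor $1-\xi_i/t$ of this worker, multiplied by a function of closer workers. Hence $W^0_j,\dots,W^h_j$ are orthogonal. The recursion also gives $\mathbb E(W^\ell_{j,i})^2\le\delta t^{-\ell-1}d^{-2}$ and $\mathbb E(W^\ell_j)^2\le\delta t^{-\ell-1}d^{-1}$.

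The vector $u^\ell_i=\frac{\xi_i}{td}\sum_{j\sim i}(W^\ell_j-W^\ell_{j,i})$ is supported on the survivors. Using $\xi_i/(td)=1/d-W^0_{j,i}$, we obtain
$$A^Tu^\ell=W^\ell-W^{\ell+1}-\Theta^\ell,\qquad\Theta^\ell_j=\frac{W^\ell_j}d+\sum_{i\ne i'}W^0_{j,i}W^\ell_{j,i'} .$$
The branches at $j$ are independent and centered, so $\mathbb E(\Theta^\ell_j)^2=O(d^{-2})$, with a constant depending on $h$ and $\delta$.

Since $\mathbf 1-W^0=A^T\xi/(td)$, each vector $W^\ell+\sum_{\ell'<\ell}\Theta^{\ell'}$ is the residual of a valid decoder. Average these residuals over $0\le\ell\le h$ with weights proportional to $t^\ell$. The resulting residual $\varrho$ satisfies
$$\mathbb E\varrho_j^2\le\frac{\delta}{td\,(1+t+\dots+t^h)}+O(d^{-3/2})\le\Bigl(1+\frac\eta2\Bigr)\frac{\delta^2}{td},$$
once $h$ and then $d_0$ are large enough.

Each $\varrho_j$ is bounded by $d^{O(h)}$ and depends only on workers within distance $2h+1$. So $\operatorname{Var}\|\varrho\|^2\le nd^{O(h)}$, and Chebyshev's inequality gives $\mathbb P[\|\varrho\|^2>\epsilon n]\le d^{O(h)}/n$. Girth at least $g_0$ forces $n\ge(d-1)^{g_0/2-2}$. For large $g_0$ the probability is therefore at most $n^{-1/2}$. ∎

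### J. Proof of Theorem 7

*Parts 1 and 2.* The expected number of cycles of length $2\ell$ is at most $n^{2\ell}(d/n)^{2\ell}=d^{2\ell}$. Let $h$ stand for $k$ or $h(\eta)$. With probability $1-o(1)$, the placement has $o(n)$ cycles of length at most $4h$. Delete one column from each, leaving $m=n-o(n)$ columns. This does not increase the error of any code.

Now choose $m$ rows at random. A uniform $(n-s)$-subset of them is a uniform $(n-s)$-subset of all rows. So for some choice of rows, the probability of error above $\epsilon n$ does not increase. We obtain an $m\times m$ code in $\mathcal G_{\epsilon n/m}$, with girth greater than $4h$ and straggler fraction $\delta+o(1)$. Apply Theorem 3 or Theorem 5.

*Part 3.* Split the partitions into $m=\lceil n/b\rceil$ batches of size at most $b$. Each worker sends a linear combination of the sums of the batches that it stores completely. Choose all these coefficients to be algebraically independent. If the batches can be matched to distinct survivors storing them, the corresponding minor is nonzero, and the master recovers every batch sum.

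By a Chernoff bound, the placement can be coupled to contain, with probability $1-o(1)$, one with independent edges of probability $d/(2n)$. In the latter, workers store batches independently, each with probability at least
$$(d/2n)^b\ge2^b\ln n/n\ge2\ln m/m .$$
For large $n$ there are at least $m$ survivors. A random $m\times m$ bipartite graph of this density has a perfect matching with probability $1-o(1)$ [18]. The failure probability averaged over placements is thus $o(1)$, and Markov's inequality gives the claim. ∎
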